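# Trading Random Transitions for Adversarial Rewards: The Size of Episode-by-Episode Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Dekel and Tewari (2012) asked whether adversarial rewards in a deterministic Markov decision process can stand in for random transitions. We answer this question for black-box reductions that translate every episode by the same fixed rule. An episodic MDP with $n$ states, two actions, and at most $b\ge 1$ two-outcome random steps per episode has such a reduction of size $n^{O(b)}$. We prove that size $n^{\Omega(b)}$ is necessary in the worst case, for every $b$ between an absolute constant and $n^{1/100}$. The lower bound holds even if the random steps are known fair coins, the rewards are translated nonlinearly and with full information, and the reduction may lose $10^{-6}b^{-3}$ per episode. In particular, no polynomial bound on size lets these reductions preserve sublinear regret for all episodic MDPs.

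## 1 INTRODUCTION

An agent that acts in a Markov decision process (MDP) can be uncertain about where its actions lead, or about what they pay. The classical model allows random transitions and keeps the rewards fixed. The model of Arora et al. (2012) makes the opposite choice: the transitions form a deterministic MDP (DMDP), and an adversary changes the rewards freely. Their MarcoPolo algorithm attains regret $O(T^{3/4}\sqrt{\log T})$ in this model with bandit feedback.

Arora et al. suggest that little may be lost by this choice, since much of the noise in a system can be charged to the adversary. They close by asking whether the two kinds of uncertainty are interchangeable. A positive answer would extend their theorem, and every later improvement of it, to stochastic MDPs at no further effort. We study how far such an extension can go.

To make the question precise, we consider *translations* of an episodic MDP $M$ into a DMDP $D$. One fixed map turns the reward function of an episode of $M$ into rewards for a block of rounds in $D$. Another turns the agent's moves during that block into a way of playing the episode. A translation is *$\varepsilon$-faithful* if sublinear regret in $D$ always implies an asymptotic regret of at most $\varepsilon$ per episode in $M$. Its *size* is the number of state-action pairs of $D$ times the length of a block.

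We show that the required size is governed by the number $b$ of random steps in an episode. If $M$ has $n$ states and each random step has two outcomes, size $(8n|\mathcal A|)^{b+3}$ suffices, with no loss at all (Theorem 1). Our main result is a lower bound that matches this up to a constant factor in the exponent (Theorem 4). For an absolute constant $b_0$ and all $b_0\le b\le n^{1/100}$, we construct a two-action MDP for which every $10^{-6}b^{-3}$-faithful translation has size $n^{\Omega(b)}$. Thus each coin flip costs a factor polynomial in $n$, and the total cost can reach $\exp(n^{\Omega(1)})$. The MDP in question is unichain, has known dynamics, and is easy to learn directly.

The reason for the blow-up is that a deterministic walk must account for both outcomes of a coin, one after the other. While it attends to one outcome, it must remember the state in which the coin was flipped. Nested coins should therefore force it to remember many states at once. The difficulty is that a translation need not proceed in this orderly way. It can divide a reward into exponentially many pieces, each far smaller than the permitted error, and collect them in any order. We use shortest-path potentials and a lemma on finite subsets of $\ell_1$ to identify what a state of $D$ remembers. A branching random walk then shows that some state remembers too much.

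### 1.1 RELATED WORK

The optimal exponent of $T$ for adversarial DMDPs is known. Dekel and Hazan (2013) improved the regret to $O(T^{2/3})$, and Dekel et al. (2014) matched this up to logarithmic factors. Stochastic transitions have been handled by algorithms designed for them. Examples are Even-Dar et al. (2009) under a mixing assumption, Zimin and Neu (2013) for episodic MDPs, and Chandrasekaran and Tewari (2021) and Dai et al. (2022) for communicating MDPs with a self-loop. We know of no earlier lower bound on the size of regret-preserving reductions between the two models.

Our upper bound uses a known idea. The sequence form of a game (von Stengel, 1996) moves chance probabilities into the payoffs. Schlisselberg et al. (2026) do the same for MDPs with a few adversarial steps, by conditioning on what happened at those steps. Exponential regret lower bounds are known when transitions are adversarial (Tian et al., 2021), but they do not apply to fixed, known transitions.

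Papadimitriou and Tsitsiklis (1987) showed that planning is P-complete for stochastic MDPs and lies in NC for deterministic ones. This is conditional evidence against translations that can be computed quickly in parallel. Our bound is unconditional and places no limit on computation.

The closest results come from polyhedral and algebraic complexity. Fiorini and Pashkovich (2013) proved exponential lower bounds for expressing matching and traveling salesman polytopes as exact projections of uncapacitated flow polytopes. We borrow their normalization to nonnegative costs and their use of valid equations to attach numbers to vertices. Hrubeš and Yehudayoff (2016) separated monotone arithmetic circuits from monotone branching programs using binary trees, and Komarath et al. (2020) explained such separations through pathwidth. Our MDP is a labeled graph in the spirit of these constructions and of Raz and McKenzie (1999). Those lower bounds concern exact representations, whereas a translation may be approximate and may depend on the rewards in an arbitrary way.

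Finally, the last step of our network lower bound randomizes the three-branch argument for searching trees (Parsons, 1978). Our geometric lemma is a metric analogue of the orientation of one-inclusion graphs (Haussler et al., 1994), and it is proved through a pointwise inequality of the form used by Hajłasz (1996).

## 2 PRELIMINARIES

An *episodic MDP* $M$ has an action set $\mathcal A$ and a set $\mathcal S$ of $n$ states, divided into $H$ layers. The first layer is a single state $\bar s$. Every action leads to the next layer, or from the last layer back to $\bar s$. Each state-action pair has one or two possible successors, and we call it *random* if it has two. We say that $M$ has *at most $b$ random steps* if no trajectory through the layers contains more than $b$ random pairs.

A *strategy* $\mu$ is any rule for playing one episode. It may be randomized and may depend on the history of that episode, so a mixture of strategies is a strategy. For a reward function $r:\mathcal S\times\mathcal A\to[0,1]$, we let $V(\mu,r)$ be the expected total reward of $\mu$. A *deterministic policy* is a map from states to actions, and $\Pi$ is the set of deterministic policies of $M$.

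A DMDP $D$ has finite sets of states $\mathcal S'$ and actions $\mathcal A'$, a deterministic transition function, and an initial state $s_1$. As in the analysis of Arora et al. (2012), we assume that $D$ is *communicating*: every state can be reached from every other. Given an integer $k\geq 1$, a *block* is a state of $D$ together with a sequence of $k$ actions.

A *translation* of $M$ is a tuple $(D,k,\varphi,\psi)$. The map $\varphi$ sends each reward function of $M$ to a sequence of $k$ real-valued reward functions on $D$. The map $\psi$ sends each block to a strategy for $M$. The *size* of the translation is $|\mathcal S'||\mathcal A'|k$. This is the dimension of the linear bandit problem that MarcoPolo solves for cycles of length $k$.

Consider reward functions $r_1,r_2,\ldots$ for $M$, and an infinite walk in $D$ from $s_1$, cut into blocks $p_1,p_2,\ldots$. Give $D$ the rewards $\varphi(r_j)$ during block $j$. Let $\mathrm{Reg}_D(K)$ be the total reward of the best deterministic policy of $D$ over the first $K$ blocks, starting from $s_1$, minus that of the walk. Let

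$$\mathrm{Reg}_M(K)=\max_{\pi\in\Pi}\sum_{j=1}^K V(\pi,r_j)-\sum_{j=1}^K V(\psi(p_j),r_j).$$

**Definition 1.** *A translation is $\varepsilon$-faithful if, for every reward sequence and every walk,*

$$\limsup_{K\to\infty}\frac{\mathrm{Reg}_D(K)}{K}\le 0\quad\Longrightarrow\quad\limsup_{K\to\infty}\frac{\mathrm{Reg}_M(K)}{K}\le\varepsilon .$$

### 2.1 FAITHFULNESS IS A WEAK REQUIREMENT

Definition 1 does not ask that any rate be preserved. The map $\varphi$ need not be linear, bounded, or efficiently computable. It sees the entire reward function, so the translation need not be implementable with bandit feedback. The size must count actions as well as states, because one state with an action for each $\pi\in\Pi$ already gives a faithful translation.

The definition does impose two restrictions. First, the implication must hold for every walk. This is the sense in which the reduction is a black box: it knows nothing about the agent in $D$ except its regret.

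Second, $\varphi$ and $\psi$ are fixed maps. Some restriction of this kind is needed, since a map $\psi$ with access to the past could ignore $D$ and run its own learning algorithm. A fixed $\varphi$ also ensures that an adversary who chooses rewards in advance for $M$ does so for $D$, as Arora et al. require. Reductions whose rewards depend on the agent's current policy, such as that of Even-Dar et al. (2009), fall outside the definition.

## 3 A TRANSLATION FOR FEW RANDOM STEPS

We begin with the easy direction, which also suggests what the lower bound must prove. A deterministic strategy is a tree that branches at random pairs. If $M$ has at most $b$ random steps, this tree has at most $k=2^bH$ decision points. We let the agent in $D$ describe such a tree in depth-first order.

Number the outcomes of each random pair $0$ and $1$. A state of $D$ consists of a state $s$ of $M$, a clock modulo $k$, and a stack. The stack lists the random pairs on the way to $s$, each with its assumed outcome. The initial state has $s=\bar s$, clock $0$, and an empty stack. An action $a$ has the following effect.

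- If $s$ is not in the last layer and $(s,a)$ is not random, move to its successor.
- If $(s,a)$ is random, push $(s,a,0)$ and move to outcome $0$.
- If $s$ is in the last layer, pop entries until the top entry has outcome $0$. Change that outcome to $1$ and move to the corresponding successor. If the stack empties instead, idle until the end of the block.

Every block ends in the initial state. We keep only the reachable states, so $D$ is communicating.

The map $\varphi$ rewards action $a$ with $r(s,a)$ times the product of the probabilities of the outcomes on the stack, and it rewards idling with $0$. The map $\psi$ sends a block to the strategy that the block describes. Blocks that do not begin in the initial state never occur, and we define $\psi$ on them arbitrarily.

**Theorem 1.** *Every episodic MDP with $n$ states and at most $b$ random steps has a translation of size at most $(8n|\mathcal A|)^{b+3}$, with rewards in $[0,1]$, such that $\mathrm{Reg}_M(K)\le\mathrm{Reg}_D(K)$ for every $K$, every reward sequence, and every walk.*

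*Proof.* The product on the stack is the probability that the described strategy reaches the current decision point. Hence a block $p$ earns exactly $V(\psi(p),r)$. For $\pi\in\Pi$, the policy of $D$ that plays $\pi(s)$ regardless of the stack and the clock earns $V(\pi,r)$ per block. This proves the regret inequality.

Let $y=2n|\mathcal A|$. There are at most $2y^b-1$ stacks, so $D$ has at most $2kny^b$ states, including the idle ones. The size is at most $k^2y^{b+1}\le4^bn^2y^{b+1}\le(8n|\mathcal A|)^{b+3}$. $\square$

A variant works with bandit feedback. Imagine that the outcomes of all random pairs are drawn in advance for each episode. Replace the product of probabilities by the indicator that every outcome on the stack is the drawn one. The rewards along a block are then the rewards observed in $M$, padded with zeros. Any algorithm that commits to each block in advance, such as the fixed-length algorithm in Section 3 of Arora et al. (2012), can be run on them.

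## 4 LOWER BOUND FOR ACYCLIC NETWORKS

We now construct the hard MDP and prove that no small shortest-path problem approximates it. Section 5 reduces the general problem to this one.

Let $b$ be large and let $q\ge b^{40}$ be a power of two. Choose $w=2^h$ with $16b^2\le w<32b^2$. The graph $\Gamma$ has levels $0,\ldots,b$, and the *nodes* at level $t$ are the binary strings of length $\min(t,h)$. Two *arcs* leave each node at a level $t<b$. They append a $0$ or a $1$, and drop the oldest bit if the length exceeds $h$. Thus $\Gamma$ has at most $wb$ nodes and $2wb$ arcs, and at most two arcs enter any node. Nodes at levels $1,\ldots,b-1$ are called *inner*.

In an episode of the MDP $M_{b,q}$, fair coins drive a walk from the root of $\Gamma$ to level $b$. At each node, before the next coin is flipped, the agent writes a symbol from $[q]=\{1,\dots,q\}$ using $\log_2q$ binary actions. The state records the last arc, the previous symbol, and the bits of the current symbol written so far. This MDP has two actions, $b$ random steps, and at most $2wbq^2\le64b^3q^2$ states. It is unichain because every policy returns to the initial state.

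A *test* is a pair $(\alpha,X)$, where $\alpha=(u,v)$ is an arc and $X\subseteq[q]^2$. Let $\mu(\alpha,X)$ be the probability, under strategy $\mu$, that the walk uses $\alpha$ and the symbols written at $u$ and $v$ form a pair in $X$. The number $m_\alpha=\mu(\alpha,[q]^2)$ is at most $1/2$ and does not depend on $\mu$.

Suppose that $\alpha$ leaves an inner node $v$, and let $\alpha_i$ range over the arcs entering $v$. The coin at $v$ is independent of the symbol written there. Hence, for every $S\subseteq[q]$,

$$\mu(\alpha,S\times[q])=\tfrac12\sum_i\mu(\alpha_i,[q]\times S). \tag{1}$$

A *labeling* $z$ assigns a symbol $z_v$ to each node. It defines the deterministic policy that writes $z_v$ at $v$.

A *network* is an acyclic directed multigraph with a source and a sink, in which every vertex lies on a source-sink path. We reserve the words *vertex* and *edge* for networks, and *path* means a source-sink path. A network carries a real cost function $W_{\alpha,X}$ on its edges for each test, and costs add along paths. We call it *$\delta$-accurate* if it has the following two properties.

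**(S)** For every path $p$ there is a strategy $\mu_p$ with $W_{\alpha,X}(p)\ge\mu_p(\alpha,X)$ for all tests.

**(C)** For every labeling $z$ there is a path $p_z$ with $W_{\alpha,X}(p_z)\le m_\alpha\mathbf 1\{(z_u,z_v)\in X\}+\delta$ for all tests, where $\alpha=(u,v)$.

No relation is assumed between the costs that different tests give to an edge.

**Theorem 2.** *Let $b$ exceed a sufficiently large absolute constant, let $q\ge b^{40}$ be a power of two, and let $\delta=3\cdot10^{-6}b^{-3}$. Every $\delta$-accurate network for $M_{b,q}$ has at least $q^{b/1000}$ edges.*

*Proof.* Suppose that a $\delta$-accurate network has fewer edges.

**Step 1: Normalization.** Fix a test. Let $d(x)$ be the least cost of reaching vertex $x$ from the source, except that we set $d(\text{sink})=0$. Add $d(x)-d(y)$ to the cost of each edge from $x$ to $y$. Path costs are unchanged. They are nonnegative by (S), so all edge costs are now nonnegative.

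After doing this for every test, split each edge into two consecutive edges. Put the costs of tests whose arc leaves an even level on the first half, and all other costs on the second half. Now no edge has positive cost for tests on two consecutive arcs. The network has at most $N=3q^{b/1000}$ vertices and at most $N$ edges, and $\ln(2N)\le b\ln q$.

For a labeling $z$, denote the vertices of $p_z$ by $x_0,\ldots,x_J$ and its edges by $e_1,\ldots,e_J$. For a function $f$ on vertices, write $\Delta_jf=f(x_j)-f(x_{j-1})$.

**Step 2: Potentials.** Let $R$ assign a set $R_v\subseteq[q]$ to each node, and abbreviate $W^R_{(u,v)}=W_{(u,v),R_u\times R_v}$. Fix an inner node $v$, an arc $\alpha=(v,v')$, and the arcs $\alpha_i=(u_i,v)$ entering $v$. Define the edge costs

$$Y=W_{\alpha,(R_v\times R_{v'})^c}+\tfrac12\sum_iW_{\alpha_i,R_{u_i}^c\times R_v},$$

$$U_1=W^R_\alpha+Y,\qquad U_2=\tfrac12\sum_iW^R_{\alpha_i}+Y .$$

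By (S), every path $p$ has $U_1(p)\ge m_\alpha$. By (S) and Eq. (1), it also has

$$U_2(p)\ge\tfrac12\sum_i\mu_p(\alpha_i,[q]\times R_v)+\mu_p(\alpha,R_v^c\times[q])=m_\alpha .$$

Now assume that $z_y\in R_y$ for every node $y\neq v$. By (C), each of $W^R_\alpha(p_z)$ and $\frac12\sum_iW^R_{\alpha_i}(p_z)$ is at most $m_\alpha\mathbf 1\{z_v\in R_v\}+\delta$. Likewise, $Y(p_z)\le m_\alpha\mathbf 1\{z_v\notin R_v\}+2\delta$. So $p_z$ is within $3\delta$ of being a shortest path for both $U_1$ and $U_2$.

Let $d_1$ and $d_2$ be the distances from the source under $U_1$ and $U_2$. The numbers $U_1(e_j)-\Delta_jd_1$ are nonnegative and sum to at most $3\delta$, and the same holds for $U_2$ and $d_2$. Therefore the function $\Phi^R=d_1-d_2$ satisfies

$$\sum_j\Big|W^R_\alpha(e_j)-\tfrac12\sum_iW^R_{\alpha_i}(e_j)-\Delta_j\Phi^R\Big|\le6\delta. \tag{2}$$

Since costs are nonnegative and $2m_\alpha\le1$, it follows that

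$$\sum_j|\Delta_j\Phi^R|\le\mathbf 1\{z_v\in R_v\}+8\delta\le2. \tag{3}$$

Note that $\Phi^R$ is defined on all vertices and depends only on $\alpha$, $R_v$, $R_{v'}$ and the $R_{u_i}$.

Next, draw the sets independently at random. Let $R_v$ be a uniform subset of $[q]$, and let every other $R_y$ be uniform among the subsets that contain $z_y$. Let $\chi_\ell=1$ if $\ell\in R_v$ and $\chi_\ell=-1$ otherwise. Define $g^\alpha(x)\in\mathbb R^q$ by

$$g^\alpha_\ell(x)=2\,\mathbb E[\chi_\ell\Phi^R(x)]=\mathbb E[\Phi^R(x)\mid\ell\in R_v]-\mathbb E[\Phi^R(x)\mid\ell\notin R_v]. \tag{4}$$

The function $g^\alpha$ depends on $z$ only through the labels of $v'$ and the $u_i$. In particular, it does not depend on $z_v$.

Let $\sigma_j\in\{\pm1\}^q$ be a sign vector of $\Delta_jg^\alpha$. For $J$ fixed sign vectors and uniform $\chi$, the sub-Gaussian maximal inequality (Cesa-Bianchi and Lugosi, 2006, Appendix A) states that $\mathbb E\max_j|\sigma_j\cdot\chi|\le\sqrt{2q\ln(2J)}$. Combining it with Eq. (3) gives

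$$\sum_j\|\Delta_jg^\alpha\|_1=2\,\mathbb E\sum_j(\sigma_j\cdot\chi)\,\Delta_j\Phi^R\le4\,\mathbb E\max_j|\sigma_j\cdot\chi|\le\Lambda, \tag{5}$$

where $\Lambda=6\sqrt{qb\ln q}$.

**Step 3: Choosing the labeling.** Apply Lemma 5 of Appendix A to the set of points $g^\alpha(x)$, with $\theta=\delta/\Lambda$. It assigns to each vertex a list $L^\alpha(x)\subseteq[q]$ of at most $4\Lambda b\ln q/\delta$ symbols, such that

$$|g^\alpha_\ell(x)-g^\alpha_\ell(x')|\le\theta\,\|g^\alpha(x)-g^\alpha(x')\|_1\quad\text{for }\ell\notin L^\alpha(x)\cup L^\alpha(x'). \tag{6}$$

Say that an inner node $v$ is *open* at $x$ if $z_v\in L^\alpha(x)$ for one of the two arcs $\alpha$ leaving $v$. Informally, $x$ remembers the label of $v$.

Draw $z$ uniformly, and condition on the labels at all levels of one parity. This fixes the lists of the nodes of the other parity. At any given vertex, those nodes are then open independently, each with probability at most

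$$\rho=\frac{48(b\ln q)^{3/2}}{\delta\sqrt q}.$$

We have $wb\rho=O\big(b^{15/2}(\ln q)^{3/2}q^{-1/2}\big)$ and $b^{15/2}\le q^{3/16}$. Hence $wb\rho\le q^{-1/4}$ for large $b$.

If at least $b/100$ nodes are open at a vertex, then at least $b/200$ of them have the same parity. By a union bound, this happens at some vertex with probability at most

$$2N(wb\rho)^{\lceil b/200\rceil}\le6q^{b/1000-b/800}=6q^{-b/4000}.$$

Some node is open at the source or the sink with probability at most $2q^{-1/4}$. These two probabilities sum to less than one. We may therefore fix $z$ so that

$$\text{fewer than }b/100\text{ nodes are open at each vertex, and none at the source or the sink.} \tag{7}$$

**Step 4: Conservation within segments.** Call $1,\ldots,J$ the *steps* of $p_z$. For an inner node $v$, a *$v$-segment* is an interval of steps $\{j+1,\ldots,j'\}$ such that $v$ is open at neither $x_j$ nor $x_{j'}$, but is open at every vertex in between. By (7), the $v$-segments partition the steps.

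For each arc $\alpha$, define a nonnegative measure on the steps by $\nu_\alpha(j)=\mathbb E\,W^R_\alpha(e_j)$. In this expectation, the sets are independent and *every* $R_y$ is uniform among the subsets that contain $z_y$. By Step 1, the measures of consecutive arcs have disjoint supports.

The total mass of $\nu_\alpha$ is at least $m_\alpha-\delta$. Indeed, if $\alpha=(u,v)$ and $X$ contains $(z_u,z_v)$, then (S) and (C) give

$$W_{\alpha,X}(p_z)\ge m_\alpha-W_{\alpha,X^c}(p_z)\ge m_\alpha-\delta .$$

With $v$, $\alpha$ and $\alpha_i$ as in Step 2, we claim that

$$\sum_{v\text{-segments }I}\Big|\nu_\alpha(I)-\tfrac12\sum_i\nu_{\alpha_i}(I)\Big|\le15\delta. \tag{8}$$

Write $\Delta_I=\sum_{j\in I}\Delta_j$. By Eq. (2), the left-hand side is at most $6\delta+\sum_I\big|\mathbb E[\Delta_I\Phi^R\mid z_v\in R_v]\big|$. By Eq. (4),

$$\mathbb E[\Delta_I\Phi^R\mid z_v\in R_v]=\Delta_Ig^\alpha_{z_v}+\mathbb E[\Delta_I\Phi^R\mid z_v\notin R_v].$$

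The node $v$ is open at neither end of $I$. So by Eqs. (5) and (6), the absolute values of the first terms sum to at most $\theta\Lambda=\delta$. By Eq. (3), those of the second terms sum to at most $8\delta$. This proves Eq. (8).

**Step 5: A marked walk.** Run the fair random walk on $\Gamma$, and mark its $t$-th arc with a step $\tau_t$ as follows. Draw $\tau_1$ proportionally to the measure of the first arc. When the walk is at an inner node $v$ with mark $\tau_t$, let $I$ be the $v$-segment containing $\tau_t$. Flip a fresh coin to choose the next arc $\alpha$, and draw $\tau_{t+1}$ from $I$ proportionally to $\nu_\alpha$. If $\nu_\alpha(I)=0$, the walk *fails*: it continues on $\Gamma$, but this mark and all later ones are $0$.

We show that failure is unlikely. Let $f_\alpha$ be the probability of failing at $\alpha$. Let $P_\alpha(j)$ be the probability of using $\alpha$ with mark $j\ge1$, and set

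$$\xi_\alpha=\sum_{j\geq 1}\big(P_\alpha(j)-\nu_\alpha(j)\big)_+ .$$

For an arc leaving the root, $f_\alpha=0$, and $\xi_\alpha\le\delta$ by the bound on the mass of $\nu_\alpha$.

For an arc $\alpha$ leaving an inner node $v$, the walk tries to mark $\alpha$ within the $v$-segment $I$ with probability $y_I=\frac12\sum_iP_{\alpha_i}(I)$. This contributes $(y_I-\nu_\alpha(I))_+$ to $\xi_\alpha$ if $\nu_\alpha(I)>0$, and the same amount to $f_\alpha$ otherwise. Thus Eq. (8) gives

$$\xi_\alpha+f_\alpha\le\tfrac12\sum_i\xi_{\alpha_i}+15\delta .$$

Sum over all arcs. Each $\xi$ has total coefficient at most one on the right-hand side, so the probability of failure is at most $30wb\delta<0.01$.

**Step 6: Many nodes are open at once.** Sample one marked walk and call it the *trunk*. For each multiple $s$ of $8$ with $8\le s<b$, sample two *$s$-branches*. These are marked walks that share the first $s$ arcs and marks of the trunk and then continue independently. Call $s$ *good* if the following hold.

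1. Neither the trunk nor either $s$-branch fails.
2. The last mark of the trunk lies weakly between the last marks of the two $s$-branches.
3. No $s$-branch meets an $s'$-branch, with $s'\ne s$, in a node at level $\max(s,s')$ or later.

The first condition is violated with probability at most $0.03$. Given their common beginning, the three walks are independent and identically distributed. So the second condition holds with probability at least $1/3$.

For the third condition, consider an $s$-branch and an $s'$-branch. Their coins after the first $\min(s,s')$ are independent. They therefore meet at level $t\ge\max(s,s')$ with probability at most $1/w+2^{-(t-\min(s,s'))}$. Summing over $t$, over $s'$, and over the four pairs of branches gives at most

$$4\sum_{s'\ne s}\Big(\frac bw+2\cdot2^{-|s-s'|}\Big)\le\frac1{32}+\frac{16}{255}<0.1 .$$

Each $s$ is thus good with probability at least $1/5$. Fix an outcome with at least $\lfloor(b-1)/8\rfloor/5$ good values, and let $\tau$ be the last mark of the trunk.

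Let $s$ be good. Read the marks of one $s$-branch backwards from its last mark to the shared mark $\tau_s$, and then read those of the other branch forwards. By the second condition, $\tau$ lies weakly between two consecutive marks in this sequence. These belong to consecutive arcs of one branch, which share an inner node $v_s$ at level $s$ or later.

By construction, the two marks lie in a common $v_s$-segment, which therefore contains $\tau$. They are distinct, because consecutive arcs have measures with disjoint supports. So this segment has at least two steps, and $v_s$ is open at $x_{\tau-1}$ or at $x_\tau$.

By the third condition, the nodes $v_s$ are distinct. At one of these two vertices, the number of open nodes is therefore at least $\lfloor(b-1)/8\rfloor/10\ge b/100$. This contradicts (7). $\square$

## 5 LOWER BOUND FOR THE GENERAL PROBLEM

A faithful translation differs from an accurate network in three ways. Its blocks need not begin and end in the same state. It may represent a policy of $M$ only by a mixture of walks. Finally, its rewards have no prescribed scale, and different policies may be represented at different scales. All three differences can be removed at polynomial cost.

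For each test, let $r_{\alpha,X}$ pay $1$ when the walk uses $\alpha$ and the two symbols at its ends form a pair *outside* $X$. The payment is made on the last bit of the second symbol, and all other rewards are $0$. Then

$$V(\mu,r_{\alpha,X})=m_\alpha-\mu(\alpha,X)\in[0,1]. \tag{9}$$

Throughout this section, $r$ ranges over this finite set of reward functions.

**Lemma 3.** *Let $0<\varepsilon<1$. If $M_{b,q}$ has an $\varepsilon$-faithful translation of size $Z$, then it has a $3\varepsilon$-accurate network with at most $3Z^8/\varepsilon^2$ edges.*

*Proof.* Call a state of $D$ *aligned* if it can be reached from $s_1$ in a whole number of blocks. Any walk from $s_1$ extends to a closed walk, and $k$ repetitions of a closed walk fill a whole number of blocks. So every aligned state can reach $s_1$, and hence every other aligned state, in a whole number of blocks.

A *circuit* is a closed walk of between $1$ and $|\mathcal S'|$ blocks that starts in an aligned state. Every deterministic policy of $D$ eventually repeats a circuit. For a circuit $c$, let $F_c(r)$ be its average reward per block under $\varphi(r)$, and define its gap as

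$$G_c(r)=\max_{c'}F_{c'}(r)-F_c(r)\ge0 .$$

Let $\mu_c$ be the uniform mixture of the strategies that $\psi$ assigns to the blocks of $c$.

**From faithfulness to a linear program.** Let $\eta$ be a distribution on pairs $(c,r)$ that satisfies

$$\mathbb E_\eta[G_c(r)-G_{c'}(r)]\le0\quad\text{for every circuit }c'. \tag{10}$$

We claim that $\mathbb E_\eta[V(\pi,r)-V(\mu_c,r)]\le\varepsilon$ for every $\pi\in\Pi$.

To see this, build a walk and a reward sequence in stages. In stage $i$, for each pair $(c,r)$ in turn, move to the start of $c$ and repeat $c$ for $i\,\eta(c,r)+O(1)$ blocks, using the reward function $r$ throughout. The implicit constants may depend on $M_{b,q}$ and the translation.

The first $K$ blocks meet $O(\sqrt K)$ stages, each of length $O(\sqrt K)$. Up to $O(\sqrt K)$, the walk therefore earns $K\,\mathbb E_\eta F_c(r)$, and a policy with circuit $c'$ earns $K\,\mathbb E_\eta F_{c'}(r)$. By Eq. (10), $\mathrm{Reg}_D(K)\le O(\sqrt K)$. In the same way,

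$$\mathrm{Reg}_M(K)\ge K\,\mathbb E_\eta[V(\pi,r)-V(\mu_c,r)]-O(\sqrt K),$$

and faithfulness proves the claim.

The constraints in Eq. (10) are feasible, since a point mass on a pair with $G_c(r)=0$ satisfies them. By linear programming duality, for each $\pi$ there is a nonnegative vector $\lambda^\pi$, indexed by circuits, such that

$$V(\pi,r)-V(\mu_c,r)-\sum_{c'}\lambda^\pi_{c'}\big(G_c(r)-G_{c'}(r)\big)\le\varepsilon\quad\text{for all }c\text{ and }r .$$

Write $|\lambda|=\sum_c\lambda_c$, and for $t\ge0$ define

$$B_t(r)=\min_c\big(V(\mu_c,r)+t\,G_c(r)\big).$$

This function takes values in $[0,1]$ and is concave in $t$. The dual inequality becomes

$$B_{|\lambda^\pi|}(r)-\sum_c\lambda^\pi_cG_c(r)\ge V(\pi,r)-\varepsilon. \tag{11}$$

Conversely, a minimum is at most an average, so every nonzero $\lambda\ge0$ satisfies

$$B_{|\lambda|}(r)-\sum_c\lambda_cG_c(r)\le V(\mu_\lambda,r), \tag{12}$$

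where $\mu_\lambda$ mixes the strategies $\mu_c$ with weights $\lambda_c/|\lambda|$.

**Removing the small scales.** Let $\pi^*$ maximize $|\lambda^\pi|$, and let $t^*$ be the maximum. If $t^*>0$, put $\mu^*=\mu_{\lambda^{\pi^*}}$. Eq. (11) gives $\sum_c\lambda^{\pi^*}_cG_c(r)\le2$. Averaging in the definition of $B_t$ then gives $B_t(r)\le V(\mu^*,r)+2t/t^*$. Applying Eq. (11) again, we get

$$V(\mu^*,r)\ge V(\pi,r)-3\varepsilon\quad\text{whenever }|\lambda^\pi|\le\varepsilon t^*. \tag{13}$$

If $t^*=0$, then Eq. (13) holds for every $\pi$, with $\mu^*$ equal to any one $\mu_c$.

**Building the network.** For each aligned state and each $i\le|\mathcal S'|$, unroll $D$ for $i$ blocks and keep the walks from that state back to itself. Join these graphs in parallel. The result is a network $\mathcal N$ with at most $E=Z^4$ edges, whose paths are the circuits.

We weight $\mathcal N$ so that path $c$ has weight $G_c(r)$. To do so, multiply the rewards in each $i$-block graph by $-1/i$, and add $\max_{c'}F_{c'}(r)$ to the edges leaving the source.

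Each $\lambda^\pi$ defines a flow in $\mathcal N$, and both $|\lambda^\pi|$ and Eq. (11) depend only on that flow. A flow in an acyclic graph with $E$ edges decomposes into at most $E$ paths. So we may assume that $\lambda^\pi$ has at most $E$ nonzero entries.

The final network has an edge of weight $V(\mu^*,r)$ from the source to the sink. If $t^*>0$, it also has a chain of $\lfloor E/\varepsilon^2\rfloor$ copies of $\mathcal N$ in series, starting at the source. Their weights are multiplied by $-\gamma$, where $\gamma=\varepsilon^2t^*/E$. An edge of weight $B_{j\gamma}(r)$ joins the end of the $j$-th copy to the sink. There are at most $3E^2/\varepsilon^2$ edges in total.

By Eq. (12), each path $p$ has a strategy $\mu_p$ such that the weight of $p$ is at most $V(\mu_p,r)$ for all $r$.

Each $\pi$ also has a path whose weight is at least $V(\pi,r)-3\varepsilon$ for all $r$. If $|\lambda^\pi|\le\varepsilon t^*$, the direct edge serves, by Eq. (13). Otherwise, round the entries of $\lambda^\pi$ down to multiples of $\gamma$ and call the result $\lambda$. Then

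$$|\lambda|\ge|\lambda^\pi|-\varepsilon^2t^*\ge(1-\varepsilon)|\lambda^\pi|>0 .$$

Concavity gives $B_{|\lambda|}(r)\ge B_{|\lambda^\pi|}(r)-\varepsilon$. Take the path that follows each circuit $c$ in $\lambda_c/\gamma$ copies and then leaves for the sink. By Eq. (11), its weight is at least $V(\pi,r)-2\varepsilon$.

Finally, define $W_{\alpha,X}$ by negating the weights for $r_{\alpha,X}$ and adding $m_\alpha$ to the edges leaving the source. By Eq. (9), the two properties just proved give (S) and (C) with $\delta=3\varepsilon$. $\square$

We can now prove the main result.

**Theorem 4.** *There is an absolute constant $b_0$ with the following property. For all integers $n$ and $b$ with $b_0\le b\le n^{1/100}$, there is a unichain episodic MDP with at most $n$ states, two actions, and $b$ fair coin flips per episode, for which every $10^{-6}b^{-3}$-faithful translation has size at least*

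$$n^{b/40000}.$$

*Proof.* Let $q$ be the power of two with $n^{2/5}\le q<2n^{2/5}$, so that $q\ge b^{40}$. For large $b_0$, the MDP $M_{b,q}$ has at most $256\,n^{0.83}\le n$ states.

Let $\varepsilon=10^{-6}b^{-3}$, and let $Z$ be the size of an $\varepsilon$-faithful translation. Lemma 3 and Theorem 2 give

$$3Z^8/\varepsilon^2\ge q^{b/1000}\ge n^{b/2500}.$$

For large $b_0$ we have $3/\varepsilon^2\le n$ and $b\ge5000$. Hence $Z^8\ge n^{b/5000}$. $\square$

## 6 DISCUSSION

We asked how large a DMDP must be for its adversarial rewards to replace random transitions through a fixed, black-box translation. For two actions and $b_0\le b\le n^{1/100}$, the worst-case answer is $n^{\Theta(b)}$. We have made no attempt to optimize the constants.

At one end of this range, take $b$ to be a large constant. For every exponent $C$, there is then an $\varepsilon>0$ such that, for all large $n$, some two-action MDP with at most $n$ states has no $\varepsilon$-faithful translation of size $n^C$. At the other end, size $\exp(n^{\Omega(1)})$ is needed merely to preserve sublinear regret. Yet the algorithm of Zimin and Neu (2013) learns these same MDPs from bandit feedback with regret $\mathrm{poly}(n)\sqrt K$. The obstacle lies in what a deterministic graph can express.

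Several questions remain. Can a single constant $\varepsilon$, independent of $n$, force superpolynomial size? Enumerating policies gives size $2^n$ for two actions, and we do not know whether $2^{\Omega(n)}$ is necessary at inverse-polynomial error. It would also be interesting to know whether bounded translated rewards become more powerful when $\varphi$ may depend on the reward functions of earlier episodes.

**References**

R. Arora, O. Dekel, and A. Tewari. Deterministic MDPs with adversarial rewards and bandit feedback. In *Uncertainty in Artificial Intelligence*, pages 93–101, 2012.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

G. Chandrasekaran and A. Tewari. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024, 2021.

Y. Dai, H. Luo, and L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. In *Advances in Neural Information Processing Systems*, 2022.

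O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *ACM Symposium on Theory of Computing*, 2014.

O. Dekel and E. Hazan. Better rates for any adversarial deterministic MDP. In *International Conference on Machine Learning*, pages 675–683, 2013.

E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736, 2009.

S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. arXiv:1306.3119, 2013.

P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 5:403–415, 1996.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

P. Hrubeš and A. Yehudayoff. On isoperimetric profiles and computational complexity. In *International Colloquium on Automata, Languages, and Programming*, 2016.

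B. Komarath, A. Pandey, and C. S. Rahul. Graph homomorphism polynomials: Algorithms and complexity. arXiv:2011.04778, 2020.

C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

T. D. Parsons. Pursuit-evasion in a graph. In *Theory and Applications of Graphs*, pages 426–441. Springer, 1978.

R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19(3):403–435, 1999.

O. Schlisselberg, T. Lancewicki, and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. In *International Conference on Machine Learning*, 2021.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2):220–246, 1996.

A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. In *Advances in Neural Information Processing Systems*, 2013.

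## A HEAVY COORDINATES OF DIFFERENCES

The difference of two distinct vectors has at most $1/\theta$ coordinates that carry more than a $\theta$ fraction of its $\ell_1$ norm. The following lemma shows that, within a finite set, one of the two vectors can name each such coordinate in advance. The cost is logarithmic in the size of the set, however widely the distances vary.

**Lemma 5.** *Let $X\subset\mathbb R^q$ be finite and let $\theta>0$. There are lists $L(x)\subseteq[q]$, for $x\in X$, each with at most $4\ln|X|/\theta$ elements, such that*

$$|x_\ell-x'_\ell|\le\theta\,\|x-x'\|_1\quad\text{for all }x,x'\in X\text{ and }\ell\notin L(x)\cup L(x').$$

*Proof.* For $x\in X$ and $t\ge0$, let $\Psi_x(t)=\sum_{y\in X}e^{-t\|x-y\|_1}$. Let $P_{x,t}$ be the distribution on $X$ given by $P_{x,t}(y)=e^{-t\|x-y\|_1}/\Psi_x(t)$. Define the scores

$$\kappa_\ell(x)=\int_0^\infty\mathbb E_{y\sim P_{x,t}}|y_\ell-x_\ell|\;dt .$$

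Since $\Psi_x(0)=|X|$ and $\Psi_x(t)\to1$ as $t\to\infty$,

$$\sum_\ell\kappa_\ell(x)=-\int_0^\infty\frac{d}{dt}\ln\Psi_x(t)\,dt=\ln|X| .$$

Hence $L(x)=\{\ell:\kappa_\ell(x)>\theta/4\}$ has the required size.

Let $x\ne x'$ and put $\beta=\|x-x'\|_1$. The triangle inequality gives $P_{x',t}(y)\ge e^{-2t\beta}P_{x,t}(y)$ for every $y$. It follows that

$$\mathbb E_{P_{x,t}}|y_\ell-x_\ell|+\mathbb E_{P_{x',t}}|y_\ell-x'_\ell|\ge e^{-2t\beta}\,\mathbb E_{P_{x,t}}\big[|y_\ell-x_\ell|+|y_\ell-x'_\ell|\big]\ge e^{-2t\beta}|x_\ell-x'_\ell| .$$

Integrating over $t$ yields $|x_\ell-x'_\ell|\le2\beta\,\big(\kappa_\ell(x)+\kappa_\ell(x')\big)$. If $\ell$ belongs to neither list, the right-hand side is at most $\theta\beta$. $\square$
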